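\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\begin{frontmatter}

\title{A Short Entropy Proof of the Minimax Rate for Finite-Query Coherent
Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A table of binary conditional probabilities can be approximated by the
conditionals of one pairwise joint distribution.  Wu, Zhou, Zhou, and Lyu
showed that, with $B$ uniformly sampled exact entries, $d$ variables, and
parameter radius $R$, the minimax excess conditional-Kullback--Leibler risk is
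$\Theta(\min\{R\sqrt{d/B},d^2/B\})$.  Their theorem assumes large $d$,
$R\sqrt d\le M_0$, and $Cd^3\le B\le(d2^{d-1})^{1/3}$.  We give a short,
self-contained proof of the full statement.  The lower bound compares how much
the best student and the learner each improve on the constant prediction $1/2$.
One entropy inequality limits the learner to half of the improvement available
to an explicit student, in both branches of the rate at once.  No packing,
decoder, concentration event, or analysis of minimizers is needed.  The
resulting lower bound has absolute constants, holds at every radius, and covers
a wider budget window.  Changing one inequality extends it to adaptive queries.
\end{abstract}

\begin{keyword}
coherent projection \sep minimax lower bound \sep query complexity
\sep entropy
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A predictor that reports the law of each variable given all the others may
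contradict itself, in that no joint distribution has those conditionals.
Coherent projection replaces such a teacher by the closest member of a class of
joint distributions, called students.  With $d$ binary variables the teacher's
table has $d2^{d-1}$ entries, so the projection usually has to be estimated
from a small part of it.

Wu et al.~\cite[Theorem~1]{wu2026} determined the cost of this estimation for
pairwise students in a Euclidean ball.  Their upper bound is brief.  Their
lower bound takes seven steps and recovers a hidden codeword from any
near-optimal student.  The recovery depends on whether the optimum lies well
inside the ball or is held back by its boundary.  The proof therefore uses two
decoders, and a third argument for the budgets that neither decoder covers.

The location of the optimum turns out to be unnecessary.  Define the
\emph{gain} of a student as its reduction in risk relative to the constant
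prediction $1/2$.  Excess risk is the best gain minus the learner's gain.
Under a prior on tables, the expectations of these two terms can be bounded
separately.  The first is at least the gain of any feasible student we choose.
The second depends on the table only through its posterior mean, because gain
is affine in the table.

\paragraph{Contributions}
\begin{enumerate}
 \item A simpler proof.  We prove the theorem of Wu et al.\ from elementary
 convexity and the basic rules of Shannon entropy.  The lower bound consists of
 three short estimates and has no case distinction.
 \item A wider range from the same argument.  The lower bound needs no radius
 restriction, and the largest admissible budget grows from the cube root of the
 table size to a constant multiple of $d$ times its square root.  At the cost
 of a factor of two, it also applies to learners that choose their queries.
\end{enumerate}

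Section~\ref{sec:related-work} identifies the borrowed ingredients, and
Section~\ref{sec:problem} fixes the model.  Section~\ref{sec:theory} states the
results, whose limits are discussed in Section~\ref{sec:scope}.
Appendix~\ref{app:main} contains the whole proof of the main theorem.
Appendix~\ref{app:adaptive} treats adaptive queries.

\section{Related Work}
\label{sec:related-work}

The closest work is the original proof, which is the only earlier one we know
of.  Table~\ref{tab:comparison} sets its lower bound beside the present one.

\paragraph{Coherent projection and frozen responses}
The problem and its rate are due to Wu et al.~\cite{wu2026}.  We keep their
idea for the hard tables: independent signs whose means are linear in the
features, drawn once and then frozen.  We also reprove their second-moment
calculation for the design.  Our upper bound is their moment argument with
centered responses, and we claim no novelty for it.  What is new here is the
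passage from the hard tables to excess risk.

Agnostic classification with deterministic labels was studied by Ben-David and
Urner~\cite{bendavid2014}.  Ben-David et al.~\cite{bendavid2026} prove lower
bounds in that model by freezing slightly biased coins.  Those results concern
zero--one loss.

\paragraph{Lower bounds for norm-constrained learning}
Packing and Fano's inequality are a standard route to lower bounds in
stochastic convex optimization~\cite{agarwal2012}.  Using the whole hypercube
as a prior, as we do, goes back to Assouad~\cite{assouad1983}.
Shamir~\cite{shamir2015} obtains a rate of similar shape for squared loss with
noisy labels.  He selects a design of basis vectors and tunes its dimension
separately for the two branches, whereas the design here is prescribed.

\paragraph{Entropy and correlation}
Bounding the squared mean of a random sign vector by its entropy deficit is the
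argument of Impagliazzo, Moore, and Russell~\cite{impagliazzo2014} for Chang's
inequality.  We apply it to a posterior distribution.  The wider principle that
little information permits little correlation appears in Russo and
Zou~\cite{russo2016} and in Xu and Raginsky~\cite{xu2017}.  For adaptive
queries we count information one coordinate at a time, in the manner of
Arias-Castro, Cand\`es, and Davenport~\cite{ariascastro2013}.

\begin{table}[!htb]
 \centering
 \footnotesize
 \caption{The two lower-bound proofs.  Step numbers refer to Appendix~A of the
 respective paper.}
 \label{tab:comparison}
 \begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\linewidth}
                    >{\raggedright\arraybackslash}p{0.41\linewidth}
                    >{\raggedright\arraybackslash}p{0.34\linewidth}@{}}
 \toprule
 Task & Wu et al.~\cite{wu2026} & This proof \\
 \midrule
 Best student &
 Location, separation, and perturbation of minimizers (Step 4) &
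 One feasible point (Step 1) \\
 \addlinespace
 Information &
 Varshamov--Gilbert code, pairwise divergences, Fano (Steps 1--2) &
 One entropy inequality (Step 2) \\
 \addlinespace
 Realized table &
 Concentration of its moment on a good event (Step 3) &
 Queried keys have mass at most $B/N$ (Step 2) \\
 \addlinespace
 Two branches &
 Interior decoder, boundary decoder, transition band (Steps 5--7) &
 Two scalar bounds, both valid at every radius (Step 3) \\
 \bottomrule
 \end{tabular}
\end{table}

\section{Problem Formulation}
\label{sec:problem}

We use the model of~\cite{wu2026}.  Let $d\ge2$.  A \emph{key} $z=(j,x_{-j})$
consists of a target $j\in\{1,\ldots,d\}$ and a context
$x_{-j}\in\{-1,+1\}^{d-1}$.  The set $\mathcal Z$ of keys has size
$N=d2^{d-1}$, and $\E_\mu$ averages over a uniform key $Z$.  A teacher is any
table $p:\mathcal Z\to[0,1]$.

A student has a parameter $\theta\in\mathbb R^m$, $m=d(d+1)/2$, made of
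intercepts $b_j$ and edge weights $w_{jk}=w_{kj}$.  Its joint law is
\[
 q_\theta(x)\propto
 \exp\Bigl\{\tfrac12\sum_jb_jx_j+\tfrac12\sum_{j<k}w_{jk}x_jx_k\Bigr\}.
\]
With $\sigma(u)=(1+e^{-u})^{-1}$, the conditional probability of $X_j=+1$ given
$x_{-j}$ is $\sigma(a(z)^\top\theta)$, where $a(z)\in\mathbb R^m$ is defined by
\begin{equation}
 a(z)^\top\theta=b_j+\sum_{k\ne j}w_{jk}x_k .
 \label{eq:features}
\end{equation}
Each $a(z)$ has exactly $d$ nonzero entries, all equal to $\pm1$.  The student
class is $\Theta_R=\{\theta:\|\theta\|_2\le R\}$, and the risk is
\[
 \mathcal R(\theta;p)
 :=\E_\mu\KL\bigl(\Ber(p(Z))\,\big\|\,\Ber(\sigma(a(Z)^\top\theta))\bigr).
\]
Logarithms are natural and $0\log0=0$.

\paragraph{Query protocol}
The learner receives independent uniform keys $Z_1,\ldots,Z_B$ and the exact
values $p(Z_1),\ldots,p(Z_B)$.  A key drawn twice is paid for twice and shows
the same value.  The learner may use a random seed and must return
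$\widehat\theta\in\Theta_R$.  The minimax excess risk, written
$\mathfrak M^{\mathrm{agn}}_{B,\mathrm{iid}}(d,R)$ in~\cite{wu2026}, is
\[
 \mathfrak M_B(d,R)
 :=\inf_{\text{learners}}\ \sup_{p}\
 \E\Bigl[\mathcal R(\widehat\theta;p)
 -\min_{\theta\in\Theta_R}\mathcal R(\theta;p)\Bigr].
\]

\section{Passive Finite-Query Characterization}
\label{sec:theory}

\subsection{Matching bounds}

\begin{theorem}[Exact-table minimax rate with explicit constants]
\label{thm:main}
Let $d\ge2$ and $B\ge1$ be integers, and let $R>0$.
\begin{enumerate}
\item[(a)] If $R\sqrt d\le M_0$ and $\kappa_0:=\sigma(M_0)(1-\sigma(M_0))$,
then
\[
 \mathfrak M_B(d,R)\le
 \min\left\{R\sqrt{\frac dB},\ \frac{d^2}{8\kappa_0B}\right\}.
\]
\item[(b)] If $d^3/256\le B\le d\sqrt N/128$, then
\begin{equation}
 \mathfrak M_B(d,R)\ge
 \min\left\{\frac R{128}\sqrt{\frac dB},\ \frac{d^2}{1024B}\right\}.
 \label{eq:lower}
\end{equation}
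\end{enumerate}
In particular, if $d\ge128$, $R\sqrt d\le M_0$, and $d^3\le B\le N^{1/3}$, then
\begin{equation}
 2^{-10}\min\left\{R\sqrt{\frac dB},\frac{d^2}B\right\}
 \le\mathfrak M_B(d,R)\le
 \min\left\{2R\sqrt{\frac dB},\frac{d^2}{2\kappa_0B}\right\}.
 \label{eq:original}
\end{equation}
\end{theorem}

The last assertion follows from (a) and (b), since $N^{1/3}\le d\sqrt N/128$
for $d\ge128$.  It is Theorem~1 of~\cite{wu2026}, with the constants there
taken to be $c=2^{-10}$, $C=1$, and $d_0=128$ for every $M_0$.

\subsection{Why one argument gives both branches}

Hide a uniform vector $\omega\in\{-1,+1\}^m$ in the table by making each
$2p(z)-1$ a random sign with mean $\delta a(z)^\top\omega$.  A suitable multiple
of $\omega$ is then a feasible student whose expected gain is at least of order
$\min\{R\delta,\delta^2d\}$.

The learner can exploit only the posterior mean of $2p-1$.  If this function
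has mean square $V$, the learner's expected gain is at most
$\min\{R\sqrt{V/(2d)},V\}$.  Each answer carries at most $\delta^2d$ nats about
$\omega$, which gives $V\le B/N+4B\delta^4$.  When $\delta$ is a small multiple
of $\sqrt{d/B}$, this makes $V$ a small multiple of $\delta^2d$.  The two minima
can then be compared term by term, without asking which term is smaller.

\subsection{Supporting comparison: adaptive queries}

The proof of (b) conditions on the queried keys and never uses their
distribution.  It also tolerates keys chosen in response to earlier answers.

\begin{proposition}[Adaptive lower bound]
\label{prop:adaptive}
Let $R>0$ and $d^3/128\le B\le d\sqrt N/128$.  Every randomized learner that
queries at most $B$ adaptively chosen keys and returns a point of $\Theta_R$
has, on some table, expected excess risk at least half the right side of
Eq.~\eqref{eq:lower}.
\end{proposition}

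Under the hypotheses of Eq.~\eqref{eq:original}, uniform sampling is therefore
optimal among all query policies, up to a factor depending only on $M_0$.

\section{Discussion and Scope}
\label{sec:scope}

\paragraph{Statistical scope}
Only the upper bound uses a lower bound on logistic curvature.  The two bounds
match when $R\sqrt d$ is bounded, and we do not claim that
Eq.~\eqref{eq:lower} is sharp for larger radii.  Each end of the budget window
is used once.  The lower end keeps the prior means in $[-1,1]$, and the upper
end limits what can be gained by memorizing the queried entries.  Neither
endpoint is claimed to be optimal.

\paragraph{Computational scope}
As in~\cite{wu2026}, the estimator involves a known average over all $N$ keys.
The results count queries and make no claim about running time.

\section*{Conclusion}

The minimax rate for finite-query coherent projection follows from comparing
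two expected gains.  A multiple of the hidden sign vector certifies the gain of
the best student, and entropy limits that of the learner.  This comparison
proves the theorem of Wu et al.\ in full, with explicit constants and without
locating any optimum.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of the passive characterization}
\label{app:main}

We write $H$ for Shannon entropy and
$I(U;W)=H(U)-H(U\mid W)=H(W)-H(W\mid U)$ for mutual information.  Beyond this
identity, we use only that the entropy of a finite random vector is at most the
sum of the entropies of its coordinates, with equality when they are
independent~\cite[Chapter~2]{cover2006}.

\subsection{Risk and gain}

For $s\in[-1,1]$ and $u\in\mathbb R$, put
\[
 J(s):=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s),
 \qquad
 g(s,u):=\frac{su}2-\log\cosh\frac u2 .
\]
A random sign with mean $s$ has entropy $\log2-J(s)$.  Since
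$2\sigma(\pm u)=e^{\pm u/2}/\cosh(u/2)$,
\begin{equation}
 \KL\bigl(\Ber(\tfrac{1+s}2)\,\big\|\,\Ber(\sigma(u))\bigr)=J(s)-g(s,u).
 \label{eq:kl}
\end{equation}
Describe a teacher by its signed table $s=2p-1$, and define the gain
\[
 \Gamma_s(\theta):=\E_\mu\,g\bigl(s(Z),a(Z)^\top\theta\bigr).
\]
It is affine in $s$.  By Eq.~\eqref{eq:kl}, the excess risk of
$\widehat\theta$ equals $\max_{\Theta_R}\Gamma_s-\Gamma_s(\widehat\theta)$.

\begin{lemma}[Quadratic bounds]
\label{lem:quadratic}
For all $s\in[-1,1]$, $u\in\mathbb R$, and $\theta\in\mathbb R^m$,
\begin{gather}
 s^2/2\le J(s)\le s^2,
 \label{eq:J}\\
 su/2-u^2/8\le g(s,u)\le\min\{su/2,\ s^2\},
 \label{eq:g}\\
 \|\theta\|_2^2/d\le\E_\mu(a(Z)^\top\theta)^2\le2\|\theta\|_2^2/d.
 \label{eq:design}
\end{gather}
\end{lemma}

\begin{proof}
The series $J(s)=\sum_{k\ge1}s^{2k}/(2k(2k-1))$ lies between $s^2/2$ and
$s^2J(1)=s^2\log2$, which gives Eq.~\eqref{eq:J}.  For Eq.~\eqref{eq:g}, use
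$0\le\log\cosh y\le y^2/2$, and note that $g(s,u)\le J(s)$ because the
divergence in Eq.~\eqref{eq:kl} is nonnegative.  Finally, the context signs in
Eq.~\eqref{eq:features} are independent and centered, so
$\E_\mu(a(Z)^\top\theta)^2
=\frac1d\bigl(\sum_jb_j^2+2\sum_{j<k}w_{jk}^2\bigr)$.
\end{proof}

\subsection{Upper bound by a moment estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\Gamma_s(\theta)=h^\top\theta-\Phi(\theta)$, where
$h=\frac12\E_\mu[s(Z)a(Z)]$ and
$\Phi(\theta)=\E_\mu\log\cosh(a(Z)^\top\theta/2)$.  The function $\Phi$ does
not depend on the teacher.  On $\Theta_R$ every logit $u=a(z)^\top\theta$
satisfies $|u|\le R\sqrt d\le M_0$, so the second derivative
$\sigma(u)(1-\sigma(u))$ of $\log\cosh(u/2)$ is at least $\kappa_0$.  By
Eq.~\eqref{eq:design}, $\Phi$ is $(\kappa_0/d)$-strongly convex on $\Theta_R$.

Let $\widehat h=\frac1{2B}\sum_{k=1}^Bs(Z_k)a(Z_k)$ and $e=\widehat h-h$.  As
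$\widehat h$ averages independent vectors with mean $h$ and squared norm at
most $d/4$, we have $\E\|e\|_2^2\le d/(4B)$.  Return the maximizer
$\widehat\theta$ over $\Theta_R$ of
$\widehat h^\top\theta-\Phi(\theta)=\Gamma_s(\theta)+e^\top\theta$.  This
objective is strongly concave, so for every $\theta\in\Theta_R$,
\[
 \Gamma_s(\theta)-\Gamma_s(\widehat\theta)
 \le e^\top(\widehat\theta-\theta)
   -\frac{\kappa_0}{2d}\|\widehat\theta-\theta\|_2^2
 \le\min\left\{2R\|e\|_2,\ \frac{d\|e\|_2^2}{2\kappa_0}\right\}.
\]
Maximize over $\theta$ and take expectations, using
$\E\|e\|_2\le\frac12\sqrt{d/B}$ for the first term.
\end{proof}

\subsection{Lower bound by comparing gains}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Set $\delta:=\frac1{16}\sqrt{d/B}$.  The two conditions on $B$ become
\begin{equation}
 \delta d\le1,
 \qquad
 B/N\le\delta^2d/64 .
 \label{eq:window}
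\end{equation}
Draw $\omega$ uniformly from $\{-1,+1\}^m$.  For each key $z$,
\begin{equation}
 |a(z)^\top\omega|\le d,
 \qquad
 \E(a(z)^\top\omega)^2=d .
 \label{eq:row}
\end{equation}
Given $\omega$, draw independent signs $S(z)$, $z\in\mathcal Z$, with means
$\delta a(z)^\top\omega\in[-1,1]$.  The teacher is $p=(1+S)/2$, fixed before any
query is made.

The sampled keys and the learner's seed are independent of $(\omega,S)$, and we
condition on them throughout.  Let $D$ be the set of sampled keys, so that
$|D|\le B$.  The output $\widehat\theta$ is now a function of
$Y:=(S(z))_{z\in D}$.

\paragraph{Step 1: The best student gains at least $L$}
Let $t:=\min\{R/d,\,2\delta\}$.  Since $m\le d^2$, the point $t\omega$ lies in
$\Theta_R$.  By Eqs.~\eqref{eq:g} and~\eqref{eq:row},
\begin{equation}
\begin{aligned}
 \E\max_{\Theta_R}\Gamma_S
 \ge\E\,\Gamma_S(t\omega)
 &\ge\frac{t\delta d}2-\frac{t^2d}8\\
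 &\ge\frac{t\delta d}4
 =\min\left\{\frac{R\delta}4,\ \frac{\delta^2d}2\right\}=:L .
\end{aligned}
 \label{eq:best}
\end{equation}

\paragraph{Step 2: The posterior mean of the table is small}
Put $\bar\omega:=\E[\omega\mid Y]$ and $\bar S(z):=\E[S(z)\mid Y]$.  Then
\begin{equation}
 \frac12\E\|\bar\omega\|_2^2
 \le\sum_{i=1}^m\E J(\bar\omega_i)
 \le I(\omega;Y)
 \le\sum_{z\in D}\E J\bigl(\delta a(z)^\top\omega\bigr)
 \le B\delta^2d .
 \label{eq:entropy}
\end{equation}
The outer inequalities come from Eqs.~\eqref{eq:J} and~\eqref{eq:row}.  The
second uses $H(\omega)=m\log2$ and
$H(\omega\mid Y)\le\sum_iH(\omega_i\mid Y)$.  The third uses
$H(Y)\le|D|\log2$ and $H(Y\mid\omega)=\sum_{z\in D}H(S(z)\mid\omega)$.

For $z\in D$ we have $\bar S(z)^2=1$.  For $z\notin D$, the sign $S(z)$ is
independent of $Y$ given $\omega$, so $\bar S(z)=\delta a(z)^\top\bar\omega$.
Equations~\eqref{eq:design}, \eqref{eq:entropy}, and~\eqref{eq:window},
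together with $4B\delta^2=d/64$, give
\begin{equation}
 V:=\E\,\E_\mu\bar S(Z)^2
 \le\frac BN+\frac{2\delta^2}d\E\|\bar\omega\|_2^2
 \le\frac BN+4B\delta^4
 \le\frac{\delta^2d}{32}.
 \label{eq:V}
\end{equation}

\paragraph{Step 3: The learner gains at most $L/2$}
Gain is affine in the table and $\widehat\theta$ is determined by $Y$, so
$\E\,\Gamma_S(\widehat\theta)=\E\,\Gamma_{\bar S}(\widehat\theta)$.  Apply the
two upper bounds in Eq.~\eqref{eq:g}.  For the first, use the Cauchy--Schwarz
inequality and $\E_\mu(a(Z)^\top\widehat\theta)^2\le2R^2/d$.  This yields
\begin{equation}
 \E\,\Gamma_S(\widehat\theta)
 \le\min\left\{R\sqrt{\frac V{2d}},\ V\right\}
 \le\min\left\{\frac{R\delta}8,\ \frac{\delta^2d}{32}\right\}
 \le\frac L2 .
 \label{eq:learner}
\end{equation}

By Eqs.~\eqref{eq:best} and~\eqref{eq:learner}, the excess risk averaged over
the prior is at least $L/2$, which is the right side of Eq.~\eqref{eq:lower}.
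This remains true after averaging over the keys and the seed.  Hence some fixed
table has expected excess risk at least $L/2$.
\end{proof}

\begin{remark}[Teachers near one half]
Wu et al.\ also note a version for tables with entries in
$[1/2-\gamma,1/2+\gamma]$.  For $0<\gamma\le1/2$, repeat the proof with the
signed table $2\gamma S$ and $t=\min\{R/d,4\gamma\delta\}$.  Step~2 is
unchanged.  The two terms of each minimum in Eqs.~\eqref{eq:best}
and~\eqref{eq:learner}, and hence in Eq.~\eqref{eq:lower}, are multiplied by
$2\gamma$ and $4\gamma^2$, respectively.
\end{remark}

\section{Proof of the adaptive lower bound}
\label{app:adaptive}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Keep the prior and notation of Appendix~\ref{app:lower}; the hypothesis now
gives $\delta^2d^2\le1/2$.  Fix the seed.  Since $B\le N$, we may skip repeated
queries and add unused ones, so that the learner asks exactly $B$ distinct keys
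$Z_1,\ldots,Z_B$.  Let $Y_k=S(Z_k)$ and $Y=(Y_1,\ldots,Y_B)$.  Each $Z_k$ is a
function of the earlier answers $Y_{<k}$.  Specifying a sequence of answers
constrains $S$ only at the keys queried along that sequence.  Thus, given
$\omega$ and the answers so far, every unqueried sign $S(z)$ still has mean
$\delta a(z)^\top\omega$.  Only Eq.~\eqref{eq:entropy} needs a replacement.

Fix a coordinate $i$.  Independence of $\omega_i$ from the other coordinates
$\omega_{-i}$ and the chain rule give
\[
 \E J(\bar\omega_i)=I(\omega_i;Y)
 \le I(\omega_i;Y\mid\omega_{-i})
 =\sum_{k=1}^BI(\omega_i;Y_k\mid\omega_{-i},Y_{<k}).
\]
Given $(\omega,Y_{<k})$, the sign $Y_k$ has mean $f=\delta a(Z_k)^\top\omega$.
The $k$th term is at most the expected KL divergence from this law to any
reference law determined by $(\omega_{-i},Y_{<k})$.  Take as reference the sign
with mean $f'=f-\delta a_i(Z_k)\omega_i$, which does not involve $\omega_i$ and
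satisfies $(f')^2\le1/2$.  Bounding KL divergence by $\chi^2$ divergence, we
obtain
\[
 I(\omega_i;Y_k\mid\omega_{-i},Y_{<k})
 \le\E\frac{(f-f')^2}{1-(f')^2}
 \le2\delta^2\,\E\,a_i(Z_k)^2 .
\]
Summing over $i$ and $k$ gives $\frac12\E\|\bar\omega\|_2^2\le2B\delta^2d$.
The first inequality in Eq.~\eqref{eq:V} then gives $V\le3\delta^2d/64$, and
the first inequality in Eq.~\eqref{eq:learner} gives
\[
 \E\,\Gamma_S(\widehat\theta)
 \le\min\left\{\frac{\sqrt6}{16}R\delta,\ \frac{3\delta^2d}{64}\right\}
 \le\frac{3L}4 .
\]
Equation~\eqref{eq:best} does not involve the queries, so the prior-averaged
excess risk is at least $L/4$.  Average over the seed and fix a table as before.
\end{proof}

\end{document}
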